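# A NOTE ON THE EXCURSIONS OF VECTOR KIEFER-WOLFOWITZ PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This note shows how closely the path of a Kiefer-Wolfowitz process in two or more variables can be confined by regular preassigned gains.

Let $M(x)$ be a regression function on $\mathbb R^d$ with its maximum at $\theta$. For any function $f$, write $f_c(x)$ for the vector with components $[f(x+ce_i)-f(x-ce_i)]/2c$. The process ([7], [1]) is

$$(1)\qquad x_{n+1}=x_n+a_nM_{c_n}(x_n)+a_n\xi_n/c_n ,$$

where $\xi_n$ contains the errors of observation. Put $R=|x_1-\theta|$.

Kushner [8] treated scalar $x$, certain gains $a_n=A/n^p$, $c_n=C/n^q$ with $p<1$, and difference quotients lying between two negative multiples of $x-\theta$. For even $r$ he obtained

$$(2)\qquad P[\sup\nolimits_n|x_n-\theta|>\lambda]\le (R^r+\delta_r)/\lambda^r ,$$

with $\delta_r$ small when $A$ is small. His aim was to hold the path within a multiple, or some other function, of the unknown $R$. He also proposed a super-martingale for the vector case.

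We consider strongly concave $M$ with $|\nabla M(x)|\le K|x-\theta|$, where $d\ge2$ and $K$ is at least $10^6$ times the modulus of concavity. The gains are to be *regular* in the sense of Section 3. This admits all power gains with $q>0$ and $q+\frac12<p\le1$, as well as sequences such as $a_n=A/(n\log(n+2))$. The errors have bounded moments of all orders. There are three results.

(i) For each such pair of power gains there is an infinitely differentiable $M$ of this kind on which the process, with normal errors, *tends to infinity with positive probability from every starting point*. (When $p=1$, $KA$ must be large.) When $p<1$, the growth is exponential in $n^{1-p}$. Thus (2) has no analog in this class for any of the gains of [8].

(ii) Suppose that the errors are nondegenerate. Regular gains with $Ka_1\le1$ can hold the path within $\psi(R)$ of $\theta$, with probability tending to one uniformly in $M$ as $R\to\infty$, *if and only if $\psi(R)/R\to\infty$*. So every superlinear function of $R$ can be had, and no multiple can.

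(iii) Suppose also that $\frac13<q<\frac12$, and that $na_n$ is non-increasing, sufficiently small and of order $n^{-o(1)}$. Then for large $R$ the worst-case excursion lies between two quantities of the form

$$(3)\qquad R\exp\Big(\text{const}\cdot\sum\nolimits_{n\le R}a_n\Big),$$

with positive constants. For $a_n=A/n$ this is a power of $R$ higher than the first.

Earlier work on the vector process generally excludes such behavior by hypothesis or by changing the recursion. Blum [1], Rásonyi and Tikosi [10] and Walrand [13] bound the second derivatives or take the gradient to be Lipschitz. Spall [12] assumes that the iterates are bounded, and Chen, Duncan and Pasik-Duncan [2] truncate them. When gradients are observed without bias, Ivgi, Hinder and Carmon [5] confine the path to a multiple of $R$ without assuming smoothness.

It has long been known that coordinate differences are unreliable near a corner of $M$; see Ermoliev [4]. In the plane, however, their limit at a fixed point is a true supergradient (Khan and Yuan [6]). We know of no earlier example of divergence of (1) for a smooth, strongly concave $M$ with linearly bounded gradient, and of no earlier bounds of the form (3).

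**2. Two lemmas.** The first lemma drives the example. For $d=2$, introduce the coordinates

$$z=(y,u)=Tx=(x^{(2)}-2x^{(1)},\ x^{(1)}+2x^{(2)}).$$

Then $TT'=5I$, and the four points of observation become $z\pm c(-2,1)$ and $z\pm c(1,2)$.

LEMMA 1. *Let $M(x)=-[\frac12|z|^2+\Phi(z)]/5$, and let $\pi$ be a polynomial of degree at most two. If $\Phi$ agrees with $\pi$ at the four points, then $TM_c(x)=-z-\nabla\pi(z)$. If $|u|\le c/4$ and $\Phi$ agrees there with the function $\pi+J(|u|+|u+3c/2|)$, $J$ constant, then*

$$(4)\qquad TM_c(x)=-z-\nabla\pi(z)+J\,(\tfrac1{10},\ -\tfrac45-u/c).$$

PROOF. Central differences are exact for quadratics. The two difference quotients of $|u|+|u+3c/2|$ are $u/c+1$ and $2u/c+\frac32$. Multiply this vector by $-JT/5$. Q.E.D.

REMARK. The added term does not involve $y$. Nevertheless it moves $y$, at a rate which is unaffected by small errors in $u$.

The second lemma serves for the upper bound.

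LEMMA 2. *Let $f$ be convex and of at most quadratic growth. Let $F(x)=Ef(x+c\eta)$, where $\eta$ is standard normal in $\mathbb R^d$. For every subgradient $g$ of $f$ at $x$,*

$$(5)\qquad |f_c(x)-g|\le4d^{1/2}c\,\Delta F(x),$$

*where $\Delta$ is the Laplacian.*

PROOF. The function $h(w)=f(x+cw)-f(x)-c\,g\cdot w$ is convex and non-negative, and $h(0)=0$. Since $E[\eta\mid\eta_i>1]=me_i$ with $m>1$,

$$h(e_i)\le h(me_i)\le E[h(\eta)\mid\eta_i>1]\le7Eh(\eta).$$

The same bound holds for $h(-e_i)$. The $i$th component of $f_c(x)-g$ is $[h(e_i)-h(-e_i)]/2c$. Finally, convexity and an integration by parts give

$$Eh(\eta)\le cE[\eta\cdot\nabla f(x+c\eta)]=c^2\Delta F(x).\qquad\text{Q.E.D.}$$

**3. Assumptions and terminology.** Take $\theta=0$ and $x_1$ nonrandom. Let $\mathcal M=\mathcal M(K_0,K)$, $K_0>0$, be the class of functions on $\mathbb R^d$ such that

$$(6)\qquad M(x)+\tfrac12K_0|x|^2\text{ is concave},\qquad|\nabla M(x)|\le K|x|\ \text{ wherever }\nabla M\text{ exists}.$$

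Then $-K|x|^2\le x\cdot\nabla M(x)\le-K_0|x|^2$. This is condition (10) of [8], with the gradient in place of the difference quotient. Put $\mu=10^{-6}K$ and $L=d^{1/2}K$.

Let $E^{B_n}$ denote expectation given $x_1,\dots,x_n$. We always assume that, for some constants $m_r$,

$$(7)\qquad E^{B_n}\xi_n=0,\qquad E^{B_n}|\xi_n|^r\le m_r,\quad r=1,2,\dots.$$

The errors are *nondegenerate* if $E^{B_n}\xi_n\xi_n'\ge\sigma^2I$ for a fixed $\sigma>0$. They are *normal* if they are independent and $N(0,\sigma^2I)$.

Write $s_n=a_n/c_n$, $b_n=a_n+1/n$ and, for real $n\ge1$, $t_n=\sum_{j\le n}a_j$. The gains are *regular* if they are positive and non-increasing, satisfy the usual conditions

$$(8)\qquad\textstyle\sum a_n=\infty,\qquad\sum s_n^2<\infty,\qquad c_n\to0,$$

and if, for some $\gamma>0$ and all large $n$,

$$(9)\qquad n^2a_n\text{ is non-decreasing},\qquad c_n^2\ge n^{2\gamma}b_n .$$

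It follows that $n^2a_n\to\infty$, and that $0\le a_n-a_{n+1}\le2a_n/n$ for large $n$. The power gains of Section 1 are regular, because $2q<p\le1$.

Two known facts will be used. Let $w_n,U_n,J_n$ be non-negative, integrable and adapted, with $E^{B_n}w_{n+1}\le w_n-U_n+J_n$ and $\sum EJ_n<\infty$. By the lemma of [8],

$$(10)\qquad P[\sup\nolimits_{n\ge N}w_n>\lambda]\le\Big(Ew_N+\sum\nolimits_{n\ge N}EJ_n\Big)\Big/\lambda .$$

By Robbins and Siegmund [11], $w_n$ converges and $\sum U_n<\infty$, w.p.1.

**4. Main results.**

THEOREM 1. *Let $d\ge2$ and $K\ge10^6K_0$. Let the gains be regular, with $Ka_1\le1$, and let $\delta>0$. Define*

$$N=N(R)=\sup\{n:\ Re^{\mu t_j}\ge j^5\text{ for all }j\le n\}\le\infty .$$

*There is a $\kappa>0$ with the following property. For each sufficiently large $R$, there are an infinitely differentiable $M\in\mathcal M$ and a point $x_1$ with $|x_1|=R$ such that, for all errors satisfying* (7),

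$$(11)\qquad P[\,|x_n|\ge\kappa Re^{\mu t_n}\text{ for all }n\le N\,]\ge1-\delta .$$

The condition $Ka_1\le1$ corresponds to (13) of [8].

In the example two kinds of step alternate. An odd step straddles a crease of $M$ and, by (4), is pushed away from $\theta$. It also magnifies the error in $u$ enormously. The following even step meets a curvature of exactly $1/a_n$, which erases that error and returns the process to the crease. The function is built from a maximum of pieces fitted to the path, a device familiar from Nemirovsky and Yudin [9].

PROOF. It suffices to treat $d=2$. In higher dimensions, subtract from $M$ the squares of the other coordinates multiplied by $\mu/2$, and start those coordinates at zero. On replacing $a_n,M,\xi_n$ by $\mu a_n,M/\mu,\xi_n/\mu$, and decreasing $\gamma$, we may suppose that $\mu=1$ and $a_1\le10^{-6}$.

*The errors.* Put $\zeta_n=(\zeta_n',\zeta_n'')=s_nT\xi_n$ and $S_n=\sum_{j<n}\zeta_j$. By Doob's inequality and (8), fix $W$ so that $\sup|S_n|\le W/3$ with probability at least $1-\delta/2$. By (7) with $r>1/\gamma$, the event

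$$\Omega=\{\sup\nolimits_n|S_n|\le W/3,\quad|\zeta_n|\le s_nn^\gamma\text{ for all }n\ge n_0\}$$

has probability at least $1-\delta$ when $n_0$ is large.

We choose first a large even $n_0$, and then $R$. Asymptotic symbols in this proof refer to $n_0\to\infty$. They are uniform in indices $n,m\ge n_0$, and in all $R$ beyond a bound depending on $n_0$.

*The nominal path.* Given $Y_{n_0}>0$, define for even $n\ge n_0$

$$k_n=a_n^{-1}-1,\qquad v_n=\frac{Y_n}{1-10^4/k_n},\qquad\rho_n=\frac{100v_n}{k_n},\qquad r_n=\frac{n^{-\gamma/2}a_n^2Y_n}{b_n},$$

$$Y_{n+1}=(1-a_n)Y_n-a_nv_n .$$

Observe that $v_n=Y_n+100\rho_n$. For odd $n>n_0$ define $Y_{n+1}$ and $\lambda_n$ by

$$Y_{n+1}=(1+5a_n)Y_n,\qquad a_nY_n(\lambda_n-56)=\rho_{n+1}+2r_{n+1}.$$

Since $a_n-a_{n+2}=O(a_n/n)$, we have

$$(12)\qquad v_n\sim Y_n,\qquad\rho_n\sim100a_nY_n,\qquad r_n=o(a_nY_n),\qquad\lambda_n\to156,$$

$$(13)\qquad Y_{n+2}/Y_n=1+(3+o(1))a_n,\qquad v_{n+2}/v_n=1+(3+o(1))a_n .$$

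For the first $n_0$ steps, let $\ell=(1,-400)$ and $Z_{n_0}=(Y_{n_0},\ \rho_{n_0}+2r_{n_0})$, and solve

$$Z_{n+1}=(1-a_n)Z_n-a_n(\ell\cdot Z_n)\ell,\qquad n<n_0,$$

backwards. This linear map has the eigenvalue $1-160002a_n$ along $\ell$, and $1-a_n$ perpendicular to $\ell$. Both lie in $(0,1)$. Hence $\ell\cdot Z_n\ge\ell\cdot Z_{n_0}\sim Y_{n_0}$.

Now use $(1-a_n)Z_n=Z_{n+1}+a_n(\ell\cdot Z_n)\ell$. At $n=n_0-1$ the second coordinate of the right side is at most $(-300+o(1))a_{n_0}Y_{n_0}$. By induction, $Z_n$ has a positive first coordinate and a negative second coordinate for every $n<n_0$.

All the $Z_n$ and $Y_n$ are proportional to $Y_{n_0}$. Choose $Y_{n_0}$ so that $x_1=T^{-1}Z_1$ has length $R$. By (13),

$$(14)\qquad Y_n\ge\kappa_1Re^{t_n},\qquad n\ge n_0,$$

with $\kappa_1>0$ independent of $R$. For $n\le N$ we have $Re^{t_n}\ge R^{1/5}n^4$. So, for large $R$, we have $N>n_0$ and $Y_n\ge n^4$ for $n_0\le n\le N$. As $n^2a_n\to\infty$ and $b_n\le n^{-2\gamma}$,

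$$(15)\qquad r_n\ge a_n^2Y_n\quad(n\text{ even}),\qquad a_n^2Y_n\to\infty\qquad(n_0\le n\le N).$$

*The pieces.* We use the constant function 3, the function $\varphi_0=\frac12[(y-400u)^+]^2$ and, for $n_0\le n\le N$,

$$\varphi_n=v_n(y+100u)-\tfrac12v_n^2+Q_n(u)\quad(n\text{ even}),$$

$$\varphi_n=Y_n(y+H_n(u))-\tfrac12Y_n^2\quad(n\text{ odd}),$$

where

$$Q_n(u)=\int_0^u\min\{k_n(w-\rho_n)^+,\,v_n\}\,dw,$$

$$H_n(u)=1+70(|u|+|u+3c_n/2|)-\lambda_nu .$$

All these pieces are convex. By (12), $H_n$ is decreasing and $H_n(u)\le2+300\max(-u,0)$. To the pieces we attach the sets

$$D_0=\{y\ge1,\ u\le-1\},$$

$$D_n=\{|y-Y_n|\le W+1,\ \rho_n\le u\le\rho_n+4r_n\}\quad(n\text{ even}),$$

$$D_n=\{|y-Y_n|\le W+1,\ |u|\le3c_n\}\quad(n\text{ odd}).$$

For even $n$ we have $4k_nr_n=o(v_n)$, so that $Q_n=\frac12k_n(u-\rho_n)^2$ on $D_n$.

We claim that *on $D_n$, the piece $\varphi_n$ exceeds every other piece by more than 2.* For the constant piece this will be evident. For the others we use the fact that, for $v>0$,

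$$(16)\qquad vw-\tfrac12v^2=\tfrac12w^2-\tfrac12(w-v)^2\le\tfrac12(w^+)^2 .$$

On $D_0$ we have $\varphi_0=\frac12(y+400|u|)^2$, while the other $\varphi_m$ are at most $\frac12(y+2+300|u|)^2$. This proves the claim on $D_0$.

Let $n$ be odd. On $D_n$ every $H_m(u)$ is $1+o(1)$. Every $Q_m(u)$ vanishes, since $\rho_m\to\infty$. Therefore

$$\varphi_n=\tfrac12y^2+(1+o(1))Y_n,$$

while $\varphi_0$ and the even pieces are at most $\frac12y^2+o(Y_n)$. For odd $m\ne n$, (13) gives $|Y_m-Y_n|\ge2a_nY_n$, whence

$$\varphi_m\le\tfrac12y^2+2Y_n-\tfrac12a_n^2Y_n^2 .$$

By (15), the claim holds on $D_n$.

Let $n$ be even. On $D_n$ we have $w=y+100u=v_n+O(r_n)$, and $\varphi_n\ge\frac12w^2-O(r_n^2)$. The odd pieces and $\varphi_0$ are at most

$$\tfrac12(y+2)^2\le\tfrac12w^2-a_nv_n^2,$$

which suffices by (12) and (15). For even $m\ne n$, put $V=|v_m-v_n|$. Then $V\ge a_nv_n\to\infty$, and (16) gives

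$$\varphi_n-\varphi_m=(\tfrac12+o(1))V^2+Q_n(u)-Q_m(u).$$

It remains to show that $Q_m(u)-Q_n(u)\le o(V^2)$.

Suppose first that $m/n$ and $v_m/v_n$ both lie in $[\frac12,2]$, and put $j=|m-n|$. The gains between $a_m$ and $a_n$ are within a factor 4 of $a_n$. So (13) gives $ja_nv_n=O(V)$. Also $|a_m-a_n|=O(ja_n/n)$. Hence

$$|k_m-k_n|=O(jb_n/a_n),\qquad|\rho_m-\rho_n|=O(a_nV+ja_nv_n/n)=O(b_nV).$$

Since $Q_m(u)\le\frac12k_m(u-\rho_m)^2$ and $0\le u-\rho_n\le4r_n$,

$$Q_m(u)-Q_n(u)\le O\big(jr_n^2b_n/a_n+Vr_nb_n/a_n+V^2b_n^2/a_n\big).$$

Both $r_n$ and $r_nb_n/a_n$ are $o(a_nv_n)$, and $b_n^2/a_n\le2a_n+2/(n^2a_n)\to0$. So each of the three terms is $o(V^2)$.

In the remaining case, (13) shows that $|\log(v_m/v_n)|$ is at least a constant multiple of $\min(1,na_n)$. Therefore

$$\frac{V^2}{a_nv_mv_n}\ge\frac{\log^2(v_m/v_n)}{a_n}\to\infty .$$

Since $Q_m(u)\le v_mu=O(a_nv_mv_n)$, the claim is proved.

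*The function $M$.* Convolve each piece with an even, compactly supported $C^\infty$ probability density, and call the result $\tilde\varphi$. Take the support so small that the piece changes by at most $\frac12$ everywhere. This is possible because each piece is Lipschitz or has a Lipschitz gradient. Also take the radius of the support less than $c_n/4$ for $\varphi_n$, and less than 1 for $\varphi_0$.

Attach to the pieces independent random variables $\epsilon_\varphi$ having an even $C^\infty$ density supported in $[-\frac12,\frac12]$, and set

$$\Phi(z)=E\sup\nolimits_\varphi[\tilde\varphi(z)+\epsilon_\varphi]-3 .$$

This is the usual regularized maximum [3]. With $v=v_n$ or $Y_n$, according to the parity of $n$,

$$\varphi_n\le v(|y|+400|u|)-\tfrac14v^2\le160001|z|^2,$$

and the last bound holds for $\varphi_0$ too. If $N=\infty$, then $v\to\infty$ with $n$. Thus only finitely many pieces matter on any bounded set, and $\Phi$ is convex and $C^\infty$.

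Because of the constant piece, $\Phi\ge0$. Where all the nonconstant pieces are at most 1, $\Phi=0$. Elsewhere $\Phi$ does not exceed their supremum. So $0\le\Phi\le160001|z|^2$, and convexity on the disc of radius $2|z|$ gives $|\nabla\Phi(z)|\le640004|z|$. Consequently

$$M=-[\tfrac12|z|^2+\Phi(z)]/5$$

belongs to $\mathcal M(1,10^6)$.

By the claim, $\Phi=\tilde\varphi_n-3$ on $D_n$. The convolution leaves an affine function unchanged and adds a constant to a quadratic. The points of observation used below are farther from the break lines of their piece than the radius of the convolution. So Lemma 1 may be applied to the pieces themselves.

*The process follows the nominal path.* Write $z_n=(y_n,u_n)=Tx_n$. We show by induction that, on $\Omega$, $|z_n-Z_n|\le W$ for $n\le n_0$, and that for $n_0\le n\le N$

$$(17)\qquad\begin{aligned}&|y_n-Y_n|\le W,\\&|u_n-\rho_n-2r_n|\le r_n&&(n\text{ even}),\\&|u_n|\le2n^{-\gamma}c_na_n/b_n&&(n\text{ odd}).\end{aligned}$$

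A recursion $e_{n+1}=(1-\alpha_n)e_n+\zeta_n$, with $0\le\alpha_n\le1$, can be written as

$$(18)\qquad e_{n+1}-S_{n+1}=(1-\alpha_n)(e_n-S_n)-\alpha_nS_n .$$

For $n<n_0$ and large $R$, the points of observation lie in $D_0$. The components of $z_n-Z_n$ along and perpendicular to $\ell$ then obey (18), with the corresponding components of $S_n$. Hence each component of $z_{n+1}-Z_{n+1}-S_{n+1}$ is at most $W/3$ in absolute value. So this vector has length at most $2W/3$, and $|z_{n+1}-Z_{n+1}|\le W$. Since $r_{n_0}\ge W$, (17) holds at $n_0$.

Suppose that (17) holds up to some $n<N$. The points of observation then lie in $D_n$. For either parity, Lemma 1 gives

$$y_{n+1}-Y_{n+1}=(1-a_n)(y_n-Y_n)+\zeta_n' .$$

By (18), $y_{n+1}-Y_{n+1}$ remains within $2W/3$ of the first coordinate of $S_{n+1}$. This gives the first line of (17).

If $n$ is even, then

$$u_{n+1}=u_n-a_n[u_n+100v_n+k_n(u_n-\rho_n)]+\zeta_n''=\zeta_n'' .$$

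Thus $|u_{n+1}|\le2a_{n+1}(n+1)^\gamma/c_{n+1}$, and (9) yields the third line of (17).

If $n$ is odd, then $|u_n|\le c_n/4$, and (4) with $J=70Y_n$ gives

$$u_{n+1}-\rho_{n+1}-2r_{n+1}=(1-a_n)u_n-70a_nY_nu_n/c_n+\zeta_n'' .$$

The right side is $o(1)+O(n^{-\gamma/2}r_{n+1})$. By (15), this yields the second line of (17) and completes the induction.

Now (11) follows from (14), (17) and the proportionality of $Z_1,\dots,Z_{n_0}$ to $R$. Q.E.D.

COROLLARY 1. *Let $d\ge2$ and $K\ge10^6K_0$. Let the errors be normal and the gains regular, with $\mu t_n-5\log n$ bounded below. There is an infinitely differentiable $M\in\mathcal M$ such that, for every $x_1$,*

$$P[\liminf e^{-\mu t_n}|x_n|>0]>0 .$$

*The hypothesis on $t_n$ holds for $a_n=A/n^p$ if $p<1$, or if $p=1$ and $\mu A\ge5$.*

PROOF. The condition $Ka_1\le1$ served only to steer the first $n_0$ steps. Omit that part of the construction, take $\delta=\frac12$, and fix $Y_{n_0}$ so large that $Y_n\ge n^4$ for all $n\ge n_0$. Build $M$ with $N=\infty$.

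From any $x_1$, the point $z_{n_0}$ falls within $W/3$ of $Z_{n_0}$ with positive probability. The event $\Omega$, with the sums $S_n$ started at $n_0$, is independent of $z_{n_0}$ and has probability at least $\frac12$. When both events occur, (17) holds for all $n\ge n_0$. Q.E.D.

We turn to the upper bound.

THEOREM 2. *Let $M\in\mathcal M$, in any dimension, and let the errors be nondegenerate. Let the gains be regular, with $c_n=C/n^q$ and $\frac13<q<\frac12$. Put $\omega=\min(3q-1,\,1-2q)$, and suppose that*

$$(19)\qquad na_n\text{ is non-increasing},\qquad na_n=n^{-o(1)},\qquad\lim na_n<\omega/(6L).$$

*Then $x_n\to0$ w.p.1. Also, uniformly in $M\in\mathcal M$ and $|x_1|\le R$,*

$$(20)\qquad P[\sup\nolimits_n|x_n|>R\exp(6Lt_R/\omega)]\to0\qquad\text{as }R\to\infty .$$

PROOF. Constants in this proof do not depend on $M$ or $R$. Let $S=\sup_n|\sum_{j<n}s_j\xi_j|$, so that $ES^2=O(1)$. Since $|M_c(x)|\le L(|x|+c)$, Gronwall's inequality gives

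$$(21)\qquad|x_n|+c_1\le(|x_1|+c_1+S)e^{Lt_n}.$$

Take $R\ge\max(|x_1|,2c_1,1)$ and put $h_n=2Re^{Lt_n}$. Let $\tau$ be the first $n$ with $|x_n|+c_1>h_n$, and let $I_n$ be the indicator of $\{\tau>n\}$. By (21), $P[\tau<\infty]=O(R^{-2})$.

Put $f=M(0)-M$ and $F_n(x)=Ef(x+c_n\eta)$. We bound the Laplacian in (5) along the path, as one bounds a local time by Tanaka's formula. The function $F_n$ is convex, non-negative and $O(1+|x|^2)$. Its first derivatives are $O(1+|x|)$, and its third derivatives are $O(1+|x|)c_n^{-2}$. Also $|F_n-F_{n+1}|=O(1+|x|)(c_n-c_{n+1})$.

Expand $F_n(x_n+s_n\xi_n)$ to second order, and use the bounds above for the drift and for the change from $F_n$ to $F_{n+1}$. The Hessian is non-negative definite, so on $\{\tau>n\}$

$$E^{B_n}F_{n+1}(x_{n+1})-F_n(x_n)\ge\tfrac12\sigma^2s_n^2\Delta F_n(x_n)-O(h_n^2)(a_n+s_n^3c_n^{-2}+c_n-c_{n+1}).$$

Multiply by $I_n$, sum over $m\le n<2m$ and take expectations. The left side telescopes. It is at most $O(h_{2m}^2)$, since $|x_{\min(\tau,2m)}|\le O(h_{2m})+2S$. As $s_n=O(n^{q-1})$,

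$$(22)\qquad E\sum_{n=m}^{2m-1}I_ns_n^2\Delta F_n(x_n)=O(h_{2m}^2)(1+m^{5q-2}).$$

Let $w_n=I_n|x_n|^2$. Every subgradient $g$ of $f$ at $x$ satisfies $x\cdot g\ge K_0|x|^2$. By Lemma 2,

$$E^{B_n}w_{n+1}\le w_n-2K_0a_nw_n+J_n,$$

$$J_n=I_n[8d^{1/2}h_na_nc_n\Delta F_n(x_n)+L^2a_n^2h_n^2+m_2s_n^2].$$

Now $a_nc_n=s_n^2\,n^{1-3q+o(1)}$. So (22) gives $\sum_{n=m}^{2m-1}EJ_n\le h_{2m}^3m^{-\omega+o(1)}$. By (19), $h_n=O(Rn^{\omega'})$ for some $\omega'<\omega/6$. Summing over $m=N,2N,4N,\dots$, we obtain, for any $N\ge1$,

$$\sum\nolimits_{n\ge N}EJ_n=O(R^3N^{-\omega/2}).$$

It follows from [11] that $w_n$ converges and $\sum a_nw_n<\infty$. Hence $x_n\to0$ w.p.1 on $\{\tau=\infty\}$. Letting $R\to\infty$ with $x_1$ fixed proves the first assertion.

Next take $N=\lceil R^{2/\omega}\rceil$. By (10),

$$P[\sup\nolimits_{n\ge N}w_n>R^2e^{4Lt_N}]=O(e^{-2Lt_N})\to0 .$$

On $\{\tau=\infty\}$, the earlier iterates are bounded by $h_N$, which is at most $Re^{2Lt_N}$ for large $R$. Finally, because $ja_j$ is non-increasing,

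$$(23)\qquad t_n\Big/\sum\nolimits_{j\le n}j^{-1}\ \text{ is non-increasing}.$$

Thus $t_N\le3t_R/\omega$ for large $R$, and (20) follows. Q.E.D.

COROLLARY 2. *Let $d\ge2$ and $K\ge10^6K_0$, and let the errors be nondegenerate. For regular gains with $Ka_1\le1$, define*

$$\Pi(R,\lambda)=\sup\{P[\sup\nolimits_n|x_n|>\lambda]:\ M\in\mathcal M,\ |x_1|=R\}.$$

(a) *If the gains also satisfy the conditions of Theorem 2, then, as $R\to\infty$,*

$$\Pi(R,\,Re^{\mu t_R/6})\to1,\qquad\Pi(R,\,Re^{6Lt_R/\omega})\to0 .$$

(b) *Let $\psi$ be a positive function. There are regular gains with $Ka_1\le1$ for which $\Pi(R,\psi(R))\to0$ if and only if $\psi(R)/R\to\infty$. In that case they can be chosen so that also $x_n\to0$ w.p.1 for every $M\in\mathcal M$.*

PROOF. In Theorem 1, $N(R)\ge n=\lfloor R^{1/5}\rfloor$. Under (19), (23) gives $t_n\ge(\frac15-o(1))t_R$ for this $n$. Since $t_R\to\infty$ and $\delta$ is arbitrary, (11) and (20) prove (a).

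For any regular gains, $\kappa e^{\mu t_n}\to\infty$ with $R$. So $\Pi(R,\psi(R))\to1$ along every sequence $R\to\infty$ on which $\psi(R)/R$ is bounded. This proves necessity in (b).

For sufficiency, choose $l_j\downarrow0$ with $l_j\ge\log^{-2}(j+2)$, such that $\sum_{j\le R}l_j/j$ tends to infinity and is $o(\log(\psi(R)/R))$. To do so, add to $\log^{-2}(j+2)$ a decreasing step function whose steps are sufficiently long and each contribute 1 to the sum. Put

$$c_n=n^{-2/5},\qquad a_n=An^{-2}\sum\nolimits_{j\le n}l_j,\qquad A=1/(Kl_1).$$

Then $na_n\downarrow0$, $na_n\ge Al_n$, and $n^2a_n$ increases. So the gains are regular and satisfy (19). Moreover $t_R\le2A\sum_{j\le R}l_j/j$. Theorem 2 completes the proof. Q.E.D.

**5. Remarks.** The example needs both a second variable and the absence of a uniform bound on the curvature. If $d=1$, or if $\nabla M$ has a given Lipschitz constant, then (6) implies $x\cdot M_c(x)\le-\frac12K_0|x|^2+O(c^2)$. For small $a_1$ and $\sum a_nc_n^2<\infty$, (10) then gives (2) with $r=2$.

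A non-negative super-martingale is bounded w.p.1. In the situation of Corollary 1, therefore, none can dominate $M^r(x_n)$ for even $r$. The construction proposed for vectors in Section 5 of [8] thus requires a hypothesis beyond smoothness and (6). The bound (21) uses only (6)–(8), so the rate of escape in Corollary 1 is the fastest possible, apart from the constant in the exponent.

Boundedness also limits the speed of convergence. Let $d\ge2$ and $K\ge10^6K_0$, with normal errors, and suppose that regular gains keep the path bounded w.p.1 for every $M\in\mathcal M$. Corollary 1 forces $\liminf t_n/\log n\le5/\mu$. For $M=-\frac12K_0|x|^2$ we have $Ex_{n+1}=x_1\prod_{j\le n}(1-K_0a_j)$. If $K_0a_1<1$ and $x_1\ne0$, it follows that

$$E|x_n|\ge n^{-5\cdot10^6K_0/K-o(1)}$$

along a subsequence. Gains which give bounded paths for every $K$ thus yield no polynomial rate, even on this quadratic.

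The function in Theorem 1 is fitted to the gains. We make no claim about irregular gains, or about gains which depend on the observations. Some lower bound on $K/K_0$ is necessary, since $M$ is quadratic when $K=K_0$. Neither the figure $10^6$ nor the constants in the exponents of Corollary 2(a) have been optimized.
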